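\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Classification of limit laws for isotropic Gaussian subordinated random fields on large hyperbolic balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper classifies the limit laws of averages of Gaussian subordinated random fields over large balls of the real, complex, quaternionic and octonionic hyperbolic spaces. For every homogeneous and isotropic Gaussian field with continuous covariance, and every square integrable nonaffine function, the standardized average converges in distribution. No regular variation or integrability of the covariance is assumed. When the covariance vanishes at infinity, the limit is Gaussian if $ma\geq\rho$, and is a Hermite--type law of order $m$ on the sphere at infinity if $ma<\rho$. Here $m$ is the Hermite rank, $2\rho$ is the volume growth exponent, and $a$ is the exponential decay rate of the covariance, truncated at $\rho$. For such covariances, non--Gaussian limits exist on the quaternionic $n$--space exactly for $2\leq m\leq n$, and they do not exist on the octonionic plane.

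Spatiotemporal fields, stationary in time and with covariance vanishing at spatial infinity, are also analyzed for even $m$. If $ma\geq\rho$, the central limit theorem holds for every temporal dependence and every growth rate of the time interval. If $ma<\rho$ and the interval grows subexponentially in the radius, the covariance is automatically asymptotically separable, and a condition on its temporal factor alone gives a noncentral limit theorem.
\end{abstract}

\section{Introduction}

Since Rosenblatt's example \cite{Ros}, it is known that averages of a nonlinear function of a Gaussian Random Field (RF) need not be asymptotically Gaussian. In Euclidean space, for a function of Hermite rank $m$, the Central Limit Theorem (CLT) of Breuer and Major \cite{BM} requires the $m$th power of the covariance to be integrable. The Noncentral Limit Theorem (NCLT) of Dobrushin and Major \cite{DM} and Taqqu \cite{Taq} requires a regularly varying covariance. These two classes leave out many covariances (see, e.g., \cite{MN}).

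On manifolds, a difficulty is that a compact space contains no large windows. One can fix the manifold and let time grow, as in \cite{MRV}, or restrict a Euclidean field to a dilated hypersurface, as in \cite{OV}. Ruiz-Medina \cite{RM} restricts a Euclidean Spatiotemporal Random Field (STRF) to spheres of radius $T^{\gamma}$ during the time interval $[-T,T]$. For Hermite rank two, assuming among other things that the covariance is asymptotically separable and regularly varying, the limit given there is the Rosenblatt--type law with kernel
\begin{equation}\label{riesz}
\|\xi-\xi'\|^{-\alpha_S}|t-t'|^{-\alpha_T},\qquad 0<\alpha_S<d/2,\quad 0<\alpha_T<1/2,
\end{equation}
on $\mathbb{S}_d\times[-1,1]$. Related Euclidean results, for separable and Gneiting covariances, are in \cite{LMNP1} and \cite{LMNP2}.

The framework of \cite{RM} is that of compact two--point homogeneous spaces. The present paper asks which limit laws occur intrinsically on the two--point homogeneous spaces that are neither compact nor flat. These are the hyperbolic spaces over the reals, the complex numbers, the quaternions and the octonions. Most of the volume of a large ball lies near its boundary there, so a dilated sphere is supplied by the geometry itself.

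For spatial fields and geodesic balls we give a complete answer (Theorem \ref{main}). The standardized average converges in distribution for every homogeneous and isotropic Gaussian RF with continuous covariance, and every square integrable nonaffine function. Suppose that the covariance tends to zero, that the volume of balls grows like $e^{2\rho R}$, and let $a$ be the exponential decay rate of the covariance, truncated at $\rho$. The limit is Gaussian if $ma\geq\rho$. Otherwise it is the integral of the $m$th Wick power of a Gaussian field on the sphere at infinity. The analogue of regular variation does not have to be assumed, because the slowly decaying part of the covariance is always asymptotic to the Laplace transform of a positive measure.

The possible values of $a$ depend on the space. Among covariances tending to zero, non--Gaussian limits exist for every $m\geq2$ on the real and complex spaces, and exactly for $2\leq m\leq n$ on the quaternionic $n$--space. On the octonionic plane they do not exist: \emph{the CLT holds there as soon as the covariance tends to zero} (Corollary \ref{cor}).

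We then include time, for covariances vanishing at spatial infinity and even $m$. If $ma\geq\rho$, the CLT holds with no assumption on temporal dependence, on separability, or on the growth of the time interval (Theorem \ref{stclt}). If $ma<\rho$ and the interval grows subexponentially in the radius, asymptotic separability holds automatically, and only a temporal condition is needed for the NCLT (Theorem \ref{nclt}). On real hyperbolic space this produces the laws with kernel (\ref{riesz}), and the restriction $\alpha_S<d/2$ becomes $2a<\rho$.

The closest earlier results concern particular models. Grotto and Peccati \cite{GP} obtained variance asymptotics and CLTs for random waves on real hyperbolic spaces, for which $a=\rho$. Buckley and Nishry \cite{BN} found a transition from a Gaussian to a second chaos limit for the number of zeros of the Gaussian analytic functions on the hyperbolic disc. Non--Gaussian limits of another kind occur for Poisson hyperplanes (\cite{HHT}; \cite{KRT}), and boundary corrections to limit variances occur for Boolean models \cite{HLS}. At the level of variances, Bj\"orklund and Byl\'ehn (\cite{BB1}; \cite{BB2}) showed for invariant random measures that the complementary series produces large fluctuations, and that Kazhdan's property (T) restricts them. Our proof that the limit variance is positive adapts the hyperbolic Beck theorem of \cite{BB1}. The representation theoretic counterpart of our NCLT is the presence of a discrete component in tensor products of complementary series (see \cite{Zh} and the references there). The range of $a$ comes from Kostant's theorem \cite{Kos}.

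Section \ref{prel} collects notation, examples and tools. Section \ref{snclt} proves the NCLT. Section \ref{sclass} gives the classification for spatial RFs, including a criterion for mean--square convergence. Section \ref{sst} proves the CLT for STRFs. Section \ref{swin} treats general windows and symmetric spaces of any rank, and Section \ref{final} lists what remains open.

\section{Preliminaries}\label{prel}

Let $\X$ be one of $H^n(\R)$, $H^n(\mathbb{C})$, $H^n(\mathbb{H})$, $n\geq2$, or $H^2(\mathbb{O})$, with largest sectional curvature $-1$ and real dimension $d+1$. We attach to it two constants.
\begin{center}
\begin{tabular}{c|cccc}
 & $H^n(\R)$ & $H^n(\mathbb{C})$ & $H^n(\mathbb{H})$ & $H^2(\mathbb{O})$\\ \hline
$\rho$ & $(n-1)/2$ & $n$ & $2n+1$ & $11$\\
$s_0$ & $(n-1)/2$ & $n$ & $2n-1$ & $5$
\end{tabular}
\end{center}
Fix $o\in\X$ and put $|x|=\dist(o,x)$. Let $B_R(x)$ be the closed ball of radius $R$ centered at $x$, and $B_R=B_R(o)$. In polar coordinates $x=(r,\xi)$, $\xi\in\mathbb{S}_d$, the volume is $dx=\Delta(r)\,dr\,\sigma(d\xi)$. Here $\sigma$ is the uniform probability, and $e^{-2\rho r}\Delta(r)$ has a finite positive limit. Thus $|B_R|\asymp e^{2\rho R}$ for $R\geq1$. Radial functions are identified with functions of $r$. Constants in $\lesssim$ and $\asymp$ may depend on the space, the covariance and the function $\J$ below, but not on $R$, $T$ or running variables.

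\medskip
\noindent\textbf{Assumption A0}. $Z=\{Z(x,t),\ x\in\X,\ t\in\R\}$ is a measurable zero--mean Gaussian STRF with variance one, and
$$E[Z(x,t)Z(y,t')]=C(\dist(x,y),t-t')$$
for a continuous function $C$. The function $\J$ is square integrable for the standard Gaussian measure, and is not a.e.\ equal to an affine function.
\medskip

We call $Z$ \emph{spatial} if it does not depend on $t$, and then write $Z(x)$ and $C(r)$. We call $C$ \emph{separable} if $C(r,\tau)=C(r,0)C(0,\tau)$. Spatial fields have separable covariances.

Let $\J=\sum_{q\geq0}\J_qH_q/q!$ be the Hermite expansion. The Hermite rank $m$ is the least $q\geq1$ with $\J_q\neq0$. We denote by $\ell$ the least $q\geq2$ with $\J_q\neq0$, so that $\ell=m$ if $m\geq2$. For $R\geq1$ and $T=T(R)\geq1$, let $\nu$ be the uniform probability on $W=B_R\times[-T,T]$, and
$$A_R=\int_W\J(Z)\,d\nu,\qquad S_R=\frac{A_R-\J_0}{\sqrt{\Var A_R}}.$$
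All limits are taken as $R\to\infty$. Whenever we assert that $S_R$ converges, positivity of $\Var A_R$ for large $R$ is part of the assertion. We have
\begin{equation}\label{var}
\Var A_R=\sum_{q\geq m}\frac{\J_q^2}{q!}V(C^q),\qquad V(F)=\iint_{W^2}F(\dist(x,y),t-t')\,d\nu\,d\nu .
\end{equation}
Finally, $w_T$ is the law of $t-t'$, for $t,t'$ independent and uniform on $[-T,T]$. It has density $(2T-|\tau|)_+/(4T^2)$, and its Fourier transform $\widehat w_T$ is nonnegative.

\subsection{Spherical functions and the decay exponent}

Let $\langle x,\xi\rangle$ be the limit, as $r\to\infty$, of the nondecreasing function $r-\dist((r,\xi),x)$. The spherical functions are the radial functions
$$\varphi_s(x)=\int_{\mathbb{S}_d}e^{(\rho+s)\langle x,\xi\rangle}\sigma(d\xi),\qquad s\in\mathbb{C}.$$
We use the following classical facts, in which $\mathbf{c}$ is Harish-Chandra's function. For (S1)--(S4) see \cite{Hel}, Chapter IV, \cite{FJ} and \cite{Koo}. For (S5) see \cite{Kos} and \cite{FJK}.

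\begin{itemize}
\item[(S1)] $\varphi_s=\varphi_{-s}$, $\varphi_\rho=1$, $|\varphi_s|\leq\varphi_{\operatorname{Re}s}$, and $\varphi_s$ is nondecreasing in $s\geq0$. Also $e^{-\rho r}\leq\varphi_0(r)\lesssim(1+r)e^{-\rho r}$. The mean of $\varphi_s$ over the sphere of radius $r$ centered at $x$ is $\varphi_s(x)\varphi_s(r)$.

\item[(S2)] For each $\varepsilon>0$, $e^{(\rho-s)r}\varphi_s(r)\to\mathbf{c}(s)$ as $r\to\infty$, uniformly in $s\in[\varepsilon,\rho]$, and $\mathbf{c}$ is continuous and positive there. In particular, $\varphi_s(r)\asymp e^{(s-\rho)r}$ for these $s$ and all $r\geq0$.

\item[(S3)] For $\lambda,r>0$,
$$\varphi_{i\lambda}(r)=2\operatorname{Re}\Big[\mathbf{c}(i\lambda)e^{(i\lambda-\rho)r}\sum_{j\geq0}\Gamma_j(\lambda)e^{-2jr}\Big].$$
Here $\Gamma_0=1$, $\sup_{\lambda>0}|\Gamma_j(\lambda)|$ grows at most polynomially in $j$, and $|\mathbf{c}(i\lambda)|^{-2}\asymp\lambda^2(1+\lambda)^{d-2}$.

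\item[(S4)] (Paley--Wiener and Plancherel.) If $h$ is the Fourier transform of an even function in $C_c^\infty(-1,1)$, there is a radial $\psi$ supported in $B_1$ such that $\int\psi\varphi_{i\lambda}\,dx=h(\lambda)$ and $\int|\psi|^2dx=\mathrm{const}\int_0^\infty|h(\lambda)|^2|\mathbf{c}(i\lambda)|^{-2}d\lambda$.

\item[(S5)] (Kostant.) The positive definite spherical functions are the $\varphi_s$ with $s\in\Sigma:=i[0,\infty)\cup(0,s_0]\cup\{\rho\}$.
\end{itemize}

By the Bochner--Godement theorem, there is a unique probability $\mu$ on $\Sigma\times\R$, symmetric in the second variable, such that
\begin{equation}\label{spec}
C(r,\cdot)=[f_r],\quad\text{where}\quad f_r(s)=\varphi_s(r),\qquad [f](\tau)=\int f(s)e^{i\omega\tau}\mu(ds,d\omega).
\end{equation}
Let $\mu_S$ be its first marginal.

\begin{definition}
Put $s_*=\inf\{u\geq0:\ \mu_S((u,\rho])=0\}$. The \emph{decay exponent} of $Z$ is $a=\rho-s_*\in[0,\rho]$. We also put $\theta=\mu_S(\{\rho\})$.
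\end{definition}

By (S1), $|C(r,\tau)|\leq\varphi_{s_*}(r)$. If $0<u<s_*$, then $C(r,0)\geq\mu_S((u,s_*])\varphi_u(r)-\varphi_0(r)$. Hence $C(r,0)>0$ for large $r$ whenever $s_*>0$. In all cases
$$a=\min\Big\{\rho,\ -\limsup_{r\to\infty}\frac{\log|C(r,0)|}{r}\Big\},\qquad \theta=\lim_{r\to\infty}C(r,0).$$
If $\theta>0$ then $a=0$. If $\theta=0$ then $a\geq\rho-s_0$, by (S5).

For an even integer $p$ and bounded real functions $f,g$ on $\Sigma$, we have the majorant property of Hardy and Littlewood:
\begin{equation}\label{maj}
|f|\leq g\quad\mu_S\text{--a.e.}\quad\Longrightarrow\quad\|[f]\|_{L^p(w_T)}\leq\|[g]\|_{L^p(w_T)}.
\end{equation}
Indeed, $\int[f]^p\,dw_T=\int\prod_if(s_i)\,\widehat w_T(\omega_1+\dots+\omega_p)\,d\mu^{\otimes p}$. If $C$ is separable, then $\mu$ is a product measure and $[f]=C(0,\cdot)\int f\,d\mu_S$, so (\ref{maj}) holds for every $p\geq1$.

\subsection{Examples}

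\subsubsection*{Example 1}
Random waves, $C=\varphi_{i\lambda}$, have $a=\rho$. So does every square integrable covariance, such as a normalized heat kernel.

\subsubsection*{Example 2}
For $0<s\leq s_0$ with $s<\rho$, the covariance $C=\varphi_s$ has $\theta=0$ and $a=\rho-s$.

\subsubsection*{Example 3}
On $H^n(\R)$, $e^{-br}$ is a covariance for all $b>0$ (see \cite{FH}), and $a=\min\{b,\rho\}$. The mixtures $(1+r)^{-\beta}$, $\beta>0$, have $\theta=0$ and $a=0$.

\subsection{Geometry of large balls}

Let $(x|y)=(|x|+|y|-\dist(x,y))/2$ be the Gromov product. Since the curvature is at most $-1$, there is $c_0$ such that $(x|z)\geq\min\{(x|y),(y|z)\}-c_0$ for all $x,y,z$. The product is nondecreasing in both radii, so we can define the visual distance
$$\delta(\xi,\xi')=\lim_{r,r'\to\infty}e^{-((r,\xi)|(r',\xi'))}.$$
On $H^n(\R)$ it equals $\|\xi-\xi'\|/2$. Put
$$g_R(x)=|B_R\cap B_R(x)|,\qquad g(x)=\int_{\mathbb{S}_d}\min\{1,e^{2\rho\langle x,\xi\rangle}\}\,\sigma(d\xi).$$
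The function $g_R$ vanishes outside $B_{2R}$. By unimodularity of the isometry group,
\begin{equation}\label{cov}
V(F)=|B_R|^{-2}\iint F(|x|,\tau)g_R(x)\,dx\,w_T(d\tau).
\end{equation}

\begin{lemma}\label{geo}
Let $R,R'\geq1$.
\begin{itemize}
\item[(a)] $\sigma\{\xi:((r,\xi)|y)\geq u\}\lesssim e^{-2\rho u}$ for all $r\geq0$, $y\in\X$ and $u\in\R$.
\item[(b)] If $0\leq b<\rho$ and $x,y$ are independent and uniform on $B_R$, $B_{R'}$, then $Ee^{b(R+R'-\dist(x,y))}$ is bounded in $R,R'$.
\item[(c)] $g_R(x)\lesssim e^{2\rho R-\rho|x|}$, and the reverse bound holds for $|x|\leq2R-2$. Moreover, $g_R(x)/|B_R|\to g(x)$ for every $x$.
\item[(d)] For $x\in B_R$ and $r\leq2R$, the mean of $\one_{B_R}(y)e^{-\rho|y|}$ over the sphere of radius $r$ centered at $x$ is $\lesssim(1+2R-r)e^{-\rho r}e^{-\rho|x|}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) This is the usual shadow estimate. We may assume $0\leq u\leq|y|$. Let $z$ be the point of the segment $[o,y]$ with $|z|=u$. If $x=(r,\xi)$ and $(x|y)\geq u$, then $(x|z)\geq u-c_0$. Hence $\langle z,\xi\rangle\geq r-\dist(x,z)\geq u-2c_0$. Now apply Markov's inequality, using $\int e^{2\rho\langle z,\xi\rangle}d\sigma=\varphi_\rho(z)=1$.

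(b) We have
\begin{equation}\label{split}
R+R'-\dist(x,y)=(R-|x|)+(R'-|y|)+2(x|y).
\end{equation}
The first two terms are independent, with tails $\lesssim e^{-2\rho u}$. Given these two terms, the third has tail $\lesssim e^{-\rho u}$, by (a).

(c) The point $y=(r,\xi)$ lies in $B_R(x)$ if and only if $2(x|y)\geq r+|x|-R$. By (a),
$$g_R(x)\lesssim\int_0^Re^{2\rho r}e^{-\rho(r+|x|-R)}dr\lesssim e^{2\rho R-\rho|x|}.$$
For the reverse bound, $B_R\cap B_R(x)$ contains the ball of radius $R-|x|/2$ centered at the midpoint of $[o,x]$. If $y=(R-u,\xi)$ is uniform on $B_R$, the density of $u$ tends to $2\rho e^{-2\rho u}$, and $\dist(x,y)-R\to-u-\langle x,\xi\rangle$. This gives the limit.

(d) Let $y$ be uniform on the sphere, and $\gamma=(|x|+r-|y|)/2$. Then $e^{-\rho|y|}=e^{-\rho|x|-\rho r}e^{2\rho\gamma}$. By (a) with base point $x$, $P(\gamma\geq u)\lesssim e^{-2\rho u}$. Thus each unit interval of values of $\gamma$ contributes $O(1)$ to $Ee^{2\rho\gamma}$. If $y\in B_R$, then $\gamma$ lies in $[(|x|+r-R)/2,\,|x|]$, an interval of length at most $(2R-r)/2$.
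\end{proof}

\subsection{Hermite--type laws and a normality criterion}

For a zero--mean Gaussian variable $Y$ of variance $v^2$, write ${:}Y^m{:}=v^mH_m(Y/v)$, with value zero if $v=0$. For jointly Gaussian variables, $E[{:}Y^m{:}\,{:}Y'^m{:}]=m!(EYY')^m$.

Let $(\mathcal{E},\nu)$ be a standard probability space. Let $K\in L^m(\nu\otimes\nu)$ be symmetric and positive semidefinite on simple functions, and let $Y$ be the Gaussian process indexed by simple functions with covariance kernel $K$. Take a refining sequence of finite partitions that generates the $\sigma$--field, with conditional expectations $P_k$. Let $Y^{(k)}$ be equal to $Y(\one_B)/\nu(B)$ on each non--null cell $B$ of the $k$th partition. Then, as $k,l\to\infty$,
$$E\Big[\int{:}(Y^{(k)})^m{:}\,d\nu\int{:}(Y^{(l)})^m{:}\,d\nu\Big]=m!\iint((P_k\otimes P_l)K)^m\to m!\iint K^m .$$
The same holds for two different sequences of partitions. The following limit therefore exists and does not depend on the partitions.

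\begin{definition}
The \emph{Hermite--type variable} $\HH_m(K)$ is the mean--square limit of $\int{:}(Y^{(k)})^m{:}\,d\nu$.
\end{definition}

It lies in the $m$th Wiener chaos and has variance $m!\iint K^m$. If $m\geq2$ and this variance is positive, it is not Gaussian (see \cite{NP}, Section 5.2). For $m=2$ it is the Rosenblatt--type variable $\sum_j\lambda_j(\zeta_j^2-1)$, where the $\lambda_j$ are the eigenvalues of $K$ and the $\zeta_j$ are independent standard Gaussian variables. On a product space, the use of product partitions gives, for $b\in L^m(0,1)$,
\begin{equation}\label{fact}
\HH_m\big(b(u)b(u')K(z,z')\big)\underset{D}{=}\Big(\int_0^1b^m\,du\Big)\HH_m(K).
\end{equation}

\begin{lemma}\label{wick}
Let $Y_R$ be measurable zero--mean Gaussian fields on $\mathcal{E}$, each with a bounded covariance $K_R$. If $K_R\to K$ in $L^m(\nu\otimes\nu)$, then $\int{:}Y_R^m{:}\,d\nu\to_D\HH_m(K)$.
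\end{lemma}

\begin{proof}
For fixed $k$, $P_kY_R$ is a finite Gaussian vector whose covariance tends to that of $Y^{(k)}$. Hence $\int{:}(P_kY_R)^m{:}\,d\nu\to_D\int{:}(Y^{(k)})^m{:}\,d\nu$. The mean square of $\int({:}Y_R^m{:}-{:}(P_kY_R)^m{:})\,d\nu$ equals
$$m!\iint\big[K_R^m-2((P_k\otimes\mathrm{Id})K_R)^m+((P_k\otimes P_k)K_R)^m\big].$$
This tends to zero when first $R\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{lemma}\label{crit}
Consider a sequence of finite measure spaces $(\mathcal{E},\nu)$, each carrying a measurable zero--mean Gaussian field $Z$ with variance one and covariance $C$. Let $v^2=\Var\int\J(Z)\,d\nu>0$, and let $\Theta_j$ be the norm of the operator with kernel $|C|^j$ on $L^2(\nu)$. If
$$\iint|C|^\ell\,d\nu\,d\nu\lesssim v^2\qquad\text{and}\qquad\Theta_j\Theta_{\ell-j}=o(v^2),\quad1\leq j<\ell,$$
then $v^{-1}\int(\J(Z)-\J_0)\,d\nu\to_D\mathcal{N}(0,1)$.
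\end{lemma}

\begin{proof}
Represent $Z(z)$ as the value of an isonormal process at a unit vector $e_z$. The $q$th chaos component has kernel $\J_qk_q/q!$, with $k_q=\int e_z^{\otimes q}\,\nu(dz)$. For $q\geq\ell$ we have $\|k_q\|^2=\iint C^q\leq\iint|C|^\ell\lesssim v^2$. So the tails of the normalized chaos expansion are uniformly small.

Let $U_jf=\int f(z)e_z^{\otimes j}\,\nu(dz)$. The operator $U_j^*U_j$ has kernel $C^j$, so $\|U_j\|^2\leq\Theta_j$. For $1\leq r<q$, the tensor $k_q$, viewed as a Hilbert--Schmidt operator, is $U_{q-r}U_r^*$. Since $\Theta_j$ is nonincreasing in $j$, we get for $q\geq\ell$ and $j=\min\{r,\ell-1\}$,
$$\|k_q\otimes_rk_q\|\leq\|k_q\|(\Theta_r\Theta_{q-r})^{1/2}\leq\|k_q\|(\Theta_j\Theta_{\ell-j})^{1/2}=o(v^2).$$
Every subsequence has a further subsequence along which all normalized chaos variances converge. Convergent chaos variances, uniformly small tails and vanishing contractions imply asymptotic normality (\cite{NP}, Theorem 6.3.1).
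\end{proof}

\section{NCLT via automatic separability}\label{snclt}

\noindent\textbf{Assumption A1}. Either $C$ is separable, or $m$ is even and $\log T=o(R)$.
\medskip

The first alternative covers all spatial RFs. The second covers the scaling $R=T^\gamma$, $\gamma>0$, with no restriction on $C$. Put $D_R=\|C(2R,\cdot)\|_{L^m(w_T)}$.

\begin{theorem}\label{nclt}
Under \textbf{Assumptions A0--A1}, let $\theta=0$ and $ma<\rho$.
\begin{itemize}
\item[(i)] $D_R>0$ for large $R$, and
$$\big\|C(\dist(x,y),t-t')-e^{a(2R-\dist(x,y))}C(2R,t-t')\big\|_{L^m(\nu\otimes\nu)}=o(D_R).$$
\item[(ii)] If $C(2R,T\,\cdot)/D_R\to\kappa$ in $L^m(w_1)$, then
$$\frac{A_R-\J_0}{D_R^{m/2}}\to_D\frac{\J_m}{m!}\,\frac{2\rho}{2\rho-ma}\,\HH_m\big(\delta(\xi,\xi')^{-2a}\kappa(t-t')\big),$$
and the variances converge. The kernel is taken on $\mathbb{S}_d\times[-1,1]$ with the uniform probability.
\end{itemize}
\end{theorem}

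\begin{proof}
(i) Let $N(f)=\|[f]\|_{L^m(w_T)}$. This seminorm satisfies (\ref{maj}), and $D_R=N(f_{2R})$. Fix $\varepsilon_0>0$ such that $b:=a+\varepsilon_0$ satisfies $mb<\rho$. Then $\varepsilon_0<s_*$, so (S2) applies on $[s_*-\varepsilon_0,s_*]$. For $0<\varepsilon\leq\varepsilon_0$, the set $\Sigma_\varepsilon=(s_*-\varepsilon,s_*]$ has positive $\mu_S$--measure, and
\begin{equation}\label{mass}
N(\one_{\Sigma_\varepsilon})\geq e^{-o(R)}N(1)>0.
\end{equation}
For separable $C$ this is clear. Otherwise, $[\one_{\Sigma_\varepsilon}]$ is continuous and positive at zero, so $N(\one_{\Sigma_\varepsilon})\geq c_\varepsilon T^{-1/m}$, while $N(1)\leq1$.

By (S1), (S2), (\ref{maj}) and (\ref{mass}),
\begin{align}
N(f_r\one_{\Sigma\setminus\Sigma_\varepsilon})&\leq\varphi_{s_*-\varepsilon}(r)N(1)\lesssim e^{-(a+\varepsilon)r}N(1),\label{off}\\
N(f_{2R}\one_{\Sigma_\varepsilon})&\geq\varphi_{s_*-\varepsilon/2}(2R)N(\one_{\Sigma_{\varepsilon/2}})\geq e^{-(2a+\varepsilon)R-o(R)}N(1).\nonumber
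\end{align}
Hence, for each fixed $\varepsilon$,
\begin{equation}\label{top}
N(f_{2R}\one_{\Sigma_\varepsilon})\sim D_R>0,\qquad e^{-2(a+\varepsilon)R}N(1)=o(D_R).
\end{equation}
For $0\leq v\leq2R$, put
$$\eta_{R,\varepsilon}(v)=\sup_{s\in\Sigma_\varepsilon}\Big|\frac{\varphi_s(2R-v)}{\varphi_s(2R)}-e^{av}\Big|.$$
By (S2), $\eta_{R,\varepsilon}(v)\lesssim e^{bv}$, and $\limsup_R\sup_{v\leq M}\eta_{R,\varepsilon}(v)\leq e^{(a+\varepsilon)M}-e^{aM}$. Splitting $\Sigma$ into $\Sigma_\varepsilon$ and its complement, and using (\ref{maj}), (\ref{off}) and (\ref{top}), we obtain, uniformly in $v$,
$$Q_R(v):=\frac{N(f_{2R-v}-e^{av}f_{2R})}{D_R}\leq(1+o(1))\,\eta_{R,\varepsilon}(v)+o(1)\,e^{bv}.$$
So $Q_R(v)\lesssim e^{bv}$. Since $\varepsilon$ is arbitrary, $Q_R\to0$ uniformly on bounded sets. As $mb<\rho$, Lemma \ref{geo}(b) gives $E[Q_R(2R-\dist(x,y))^m]\to0$ for $x,y$ independent and uniform on $B_R$. This is (i).

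(ii) For $u\in(0,1)$, define $r_R(u)$ by $|B_{r_R(u)}|=u|B_R|$, and let $x_R(u,\xi)=(r_R(u),\xi)$. This map carries $du\,\sigma(d\xi)$ to the uniform probability on $B_R$, and $e^{R-r_R(u)}\to u^{-1/(2\rho)}$. By (\ref{split}), as $R,R'\to\infty$,
\begin{equation}\label{kernel}
\exp\big(a[R+R'-\dist(x_R(u,\xi),x_{R'}(u',\xi'))]\big)\to(uu')^{-a/(2\rho)}\delta(\xi,\xi')^{-2a}
\end{equation}
almost everywhere. By Lemma \ref{geo}(b), the convergence also holds in $L^m$.

Let $K_R$ be the covariance of $Y_R(u,\xi,t)=D_R^{-1/2}Z(x_R(u,\xi),Tt)$. By (i) and (\ref{kernel}),
$$K_R\to(uu')^{-a/(2\rho)}\delta(\xi,\xi')^{-2a}\kappa(t-t')\quad\text{in }L^m.$$
We have ${:}Y_R^m{:}=D_R^{-m/2}H_m(Z)$ and $\int_0^1u^{-ma/(2\rho)}du=2\rho/(2\rho-ma)$. Lemma \ref{wick} and (\ref{fact}) give the stated limit for the $m$th chaos component. Its variance converges because $\iint K_R^m$ does.

Since $|C|\leq1$, the other components have total variance at most a constant times
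$$V(|C|^{m+1})=D_R^m\iint|K_R|^m\min\{1,D_R|K_R|\}.$$
This is $o(D_R^m)$, because $|K_R|^m$ is uniformly integrable and $D_R\leq\int|\varphi_s(2R)|\,d\mu_S\to\theta=0$.
\end{proof}

\begin{remark}
On $H^{d+1}(\R)$, take $m=2$ and $C(r,\tau)=e^{-\alpha_Sr/2}(1+\tau^2)^{-\alpha_T/2}$, with $\alpha_S,\alpha_T$ as in (\ref{riesz}). Then $2a=\alpha_S<d/2=\rho$. If $T\to\infty$, then $\kappa$ is a multiple of $|\tau|^{-\alpha_T}$. The limit is therefore a multiple of the Rosenblatt--type variable of \cite{RM}.
\end{remark}

\section{Classification of the limit laws for spatial RFs}\label{sclass}

We first adapt Lemma \ref{crit} to balls. Let $\pi_R$ be the probability on $B_{2R}$ with density proportional to $e^{-\rho|x|}$, and note that $\int_{B_{2R}}e^{-\rho|x|}dx\asymp e^{2\rho R}$. Under $\pi_R$, the variable $v=2R-|x|$ has density $\lesssim e^{-\rho v}$, and $\asymp e^{-\rho v}$ on $[0,2R-1]$. Put
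$$\Pi=\pi_R\otimes w_{2T},\qquad\Lambda_R=\|C\|_{L^\ell(\Pi)}.$$
The density of $w_{2T}$ is at least $1/(8T)$ on $[-2T,2T]$, so $w_T\leq4w_{2T}$. By (\ref{cov}) and Lemma \ref{geo}(c),
\begin{equation}\label{upper}
V(F)\lesssim\int F\,d\Pi\qquad\text{for }F\geq0.
\end{equation}

\begin{lemma}\label{ball}
Under \textbf{Assumption A0}, suppose that $V(C^\ell)\gtrsim\Lambda_R^\ell$ for large $R$, and that $C/\Lambda_R\to0$ in $\Pi$--probability. Then $S_R\to_D\mathcal{N}(0,1)$.
\end{lemma}

\begin{proof}
By (\ref{var}) and (\ref{upper}), $V(|C|^\ell)\lesssim\Lambda_R^\ell\lesssim\Var A_R$. For $(x,t)\in W$, polar coordinates around $x$ and Lemma \ref{geo}(d) give
$$\int_W|C(\dist(x,y),t-t')|^je^{-\rho|y|}\,\nu(dy,dt')\lesssim e^{-\rho|x|}\int|C|^j(1+v)\,d\Pi.$$
By Schur's test, $\Theta_j\lesssim\int|C|^j(1+v)\,d\Pi$. For $1\leq j<\ell$, the variables $|C/\Lambda_R|^j(1+v)$ tend to zero in probability. By H\"older's inequality they are bounded in $L^p(\Pi)$ for some $p>1$. Hence $\Theta_j=o(\Lambda_R^j)$, and Lemma \ref{crit} applies.
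\end{proof}

\begin{theorem}\label{main}
Under \textbf{Assumption A0}, let $Z$ be spatial. Then $S_R$ converges in distribution, and exactly one of the following cases occurs.
\begin{itemize}
\item[(i)] $ma\geq\rho$. The limit is $\mathcal{N}(0,1)$. If $m\geq2$, then
$$|B_R|\Var A_R\asymp\int_{B_{2R}}|C(x)|^me^{-\rho|x|}dx$$
for large $R$. If moreover the right side is bounded, the left side tends to
$$\int_\X\Cov\big(\J(Z(o)),\J(Z(x))\big)\,g(x)\,dx\in(0,\infty).$$

\item[(ii)] $ma<\rho$ and $\theta=0$. The limit is the standardization of $\J_m\HH_m(\delta^{-2a})$, with the kernel taken on $(\mathbb{S}_d,\sigma)$. It is non--Gaussian if and only if $m\geq2$. The ratio $\Var A_R/C(2R)^m$ has a finite positive limit. Furthermore, $S_R$ converges in the mean--square sense if and only if $\mu_S(\{s_*\})>0$.

\item[(iii)] $\theta>0$. The limit is the standardization of $\sum_{q\geq1}\J_q\theta^{q/2}H_q(\zeta)/q!$, with $\zeta$ standard Gaussian.
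\end{itemize}
\end{theorem}

\begin{proof}
The cases are exhaustive and disjoint, since $\theta>0$ implies $a=0$.

\smallskip
\noindent\emph{Case (i).} Here $\ell a\geq\rho$. Put
$$G(r)=|C(r)|^\ell e^{\rho r},\qquad I_R=\int_{B_{2R}}|C|^\ell e^{-\rho|x|}dx\asymp1+\int_1^{2R}G(r)\,dr,$$
so that $\Lambda_R^\ell\asymp e^{-2\rho R}I_R$. The function $G$ has a finite limit at infinity. If $\ell a>\rho$ the limit is zero, because $|C|\leq\varphi_{s_*}$. If $\ell a=\rho$, then $s_*>0$, and dominated convergence in (\ref{spec}) gives
\begin{equation}\label{atom}
e^{ar}C(r)\to\mathbf{c}(s_*)\mu_S(\{s_*\}),\qquad r\to\infty.
\end{equation}
(This formula holds whenever $s_*>0$.) If the limit of $G$ is positive, then $I_R\to\infty$. So in every case $\sup_{r\geq R}G(r)=o(I_R)$. It follows that
$$|C(2R-v)|^\ell/\Lambda_R^\ell\asymp e^{\rho v}G(2R-v)/I_R\to0$$
uniformly for bounded $v$. Thus $C/\Lambda_R\to0$ in $\Pi$--probability.

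We next prove that $V(C^\ell)\gtrsim e^{-2\rho R}I_R$ for large $R$. Suppose first that $I_R\to\infty$. Then $\ell a=\rho$, so $s_*>0$ and $C$ is positive outside a compact set. By (\ref{cov}) and Lemma \ref{geo}(c), $e^{2\rho R}V(C^\ell)\geq cI_{R-1}-O(1)$ with $c>0$. Since $I_R-I_{R-1}=O(1)$, the bound follows.

Suppose now that $I_R$ is bounded. By Lemma \ref{geo}(c) and dominated convergence, $|B_R|V(C^\ell)\to L:=\int C^\ell g\,dx$. We must show that $L>0$, which is not evident for odd $\ell$. The covariance $C^\ell$ has a spectral probability $\mu_\ell$ on $\Sigma$. By the mean value property in (S1),
$$|B_R|V(C^\ell)=\int_\Sigma\frac{\beta_R(s)^2}{|B_R|}\,\mu_\ell(ds),\qquad\beta_R(s)=\int_{B_R}\varphi_s\,dx.$$
For real $s\geq0$, (S1) gives $\beta_R(s)\gtrsim e^{\rho R}$. For $\lambda>0$, (S3) gives
$$e^{-\rho R}\beta_R(i\lambda)=\operatorname{Re}(b_\lambda e^{i\lambda R})+o(1),$$
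where $b_\lambda$ is a positive multiple of $\mathbf{c}(i\lambda)/(\rho+i\lambda)\neq0$. So, for every $s\in\Sigma$, the Ces\`aro means in $R$ of $\beta_R(s)^2/|B_R|$ have a positive lower limit. Fatou's lemma gives $L>0$.

Lemma \ref{ball} now gives the CLT. If $m\geq2$, then $\ell=m$, and the order of the variance follows from the lower bound, (\ref{var}) and (\ref{upper}). The limit of the variance follows by dominated convergence, since $|\Cov(\J(Z(o)),\J(Z(x)))|\lesssim|C(x)|^m$.

\smallskip
\noindent\emph{Case (ii).} Theorem \ref{nclt} applies with $\kappa=1$ and, for large $R$, $D_R=C(2R)$. It gives the limit law and the variance. By its proof, $S_R$ converges in the mean--square sense if and only if
$$U_R=\frac{1}{C(2R)^{m/2}|B_R|}\int_{B_R}H_m(Z(y))\,dy$$
does, and $EU_R^2$ has a positive limit. For $x,y$ independent and uniform on $B_R$, $B_{R'}$,
$$E[U_RU_{R'}]=\frac{m!\,E[C(\dist(x,y))^m]}{(C(2R)C(2R'))^{m/2}}.$$
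If $\mu_S(\{s_*\})>0$, then (\ref{atom}) and (\ref{kernel}) show that this has a finite limit as $R,R'\to\infty$. Hence $U_R$ is Cauchy.

Suppose that $\mu_S(\{s_*\})=0$, and use the notation of the proof of Theorem \ref{nclt}. By (S2), (\ref{off}), (\ref{top}) and the Cauchy--Schwarz inequality,
\begin{align*}
|C(r)|&\lesssim e^{b(R-r)_+}\Big(e^{-(a+\varepsilon)R}+\int_{\Sigma_\varepsilon}e^{(s-\rho)R}\mu_S(ds)\Big)\\
&\lesssim e^{b(R-r)_+}\big(o(1)+\mu_S(\Sigma_\varepsilon)^{1/2}\big)\,C(2R)^{1/2},
\end{align*}
with implied constants independent of $\varepsilon$. Fix $x$ and take $r=\dist(x,y)$, with $y$ uniform on $B_R$. Since $(R-r)_+\leq|x|+R-|y|$, the mean of $e^{mb(R-r)_+}$ is bounded in $R$. Letting $R\to\infty$ and then $\varepsilon\to0$, we get $E[H_m(Z(x))U_R]\to0$. The variables $U_R$ are bounded in $L^2$ and lie in the closed span of the $H_m(Z(x))$, so they tend weakly to zero. Their norms have a positive limit, so they do not converge in $L^2$.

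\smallskip
\noindent\emph{Case (iii).} The function $C-\theta$ is a covariance. We may therefore assume that $Z=\sqrt\theta\,\zeta+Z'$, with $Z'$ independent of $\zeta$. Let $\Psi$ be the series in (iii), which has positive variance. Then
$$E(A_R-\J_0-\Psi)^2=\sum_{q\geq1}\frac{\J_q^2}{q!}\big(V(C^q)-\theta^q\big)\to0,$$
because $C(r)\to\theta$ and $\dist(x,y)\to\infty$ in probability, by Lemma \ref{geo}(b).
\end{proof}

\begin{corollary}\label{cor}
Let $\J$ be as in \textbf{Assumption A0}, with Hermite rank $m$. There is a spatial RF satisfying \textbf{Assumption A0}, with $C(r)\to0$, for which the limit of $S_R$ is non--Gaussian,
\begin{itemize}
\item on $H^n(\R)$ and $H^n(\mathbb{C})$, if and only if $m\geq2$;
\item on $H^n(\mathbb{H})$, if and only if $2\leq m\leq n$;
\item on $H^2(\mathbb{O})$, for no value of $m$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{main}, the limit is non--Gaussian exactly when $m\geq2$ and $ma<\rho$. By (S5) and Example 2, this can be achieved exactly when $m\geq2$ and $m(\rho-s_0)<\rho$. In the three cases, the last inequality reads $0<\rho$, $2m<2n+1$ and $6m<11$.
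\end{proof}

\section{CLT for STRFs under arbitrary temporal dependence}\label{sst}

Over a long time interval, a spatial frequency with very little mass may dominate the variance through its temporal memory. The dominant frequency may also escape to infinity as $T$ grows. The next proof therefore needs estimates that are uniform over the spectrum. At high frequencies it uses a hyperbolic version of Wiener's principle that a positive definite function is controlled in $L^2$ by its restriction to a neighborhood of the origin.

\begin{theorem}\label{stclt}
Under \textbf{Assumption A0}, let $m$ be even and $ma\geq\rho$. Then $S_R\to_D\mathcal{N}(0,1)$ for every choice of $T=T(R)\geq1$.

In particular, this holds whenever $C(r,0)\to0$ and $m$ is even, if $\X=H^2(\mathbb{O})$, or if $\X=H^n(\mathbb{H})$ and $m>n$.
\end{theorem}

\begin{proof}
Here $\ell=m$. We check the two conditions of Lemma \ref{ball}.

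\smallskip
\noindent\emph{Step 1: the variance.} The balls of radius $R$ centered at the points of a finite $1$--net of $B_2$ cover $B_{R+1}$. Hence $W'=B_{R+1}\times[-2T,2T]$ is covered by a bounded number of isometric copies $W_i$ of $W$. The kernel $C^m$ is nonnegative and positive definite, so
$$\iint_{W'\times W'}C^m\leq\sum_{i,j}\iint_{W_i\times W_j}C^m\lesssim\iint_{W\times W}C^m.$$
Apply (\ref{cov}) to $W'$, and the lower bound of Lemma \ref{geo}(c) to $g_{R+1}$ on $B_{2R}$. This gives $\Lambda_R^m\lesssim V(C^m)$, which is the first condition.

For a Borel set $B\subset\Sigma$, let $C_B(r,\cdot)=[f_r\one_B]$. Then $C^m-C_B^m$ is a sum of products of covariances, so $V(C_B^m)\leq V(C^m)$. The preceding argument applied to $C_B$, together with (\ref{upper}), gives
\begin{equation}\label{piece}
\|C_B\|_{L^m(\Pi)}\lesssim\Lambda_R.
\end{equation}
Write $C=C_1+C_2+C_3$, corresponding to the sets
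$$\Sigma^1=(s_*/2,s_*],\qquad\Sigma^2=i[0,1)\cup(0,s_*/2],\qquad\Sigma^3=i[1,\infty).$$
The variable $v=2R-|x|$ is tight under $\Pi$. It therefore suffices to show, for each fixed $M$ and each $j$, that $C_j\one_{\{v\leq M\}}/\Lambda_R\to0$ in $\Pi$--probability. Constants may now depend on $M$. We write $N(f)=\|[f]\|_{L^m(w_{2T})}$.

\smallskip
\noindent\emph{Step 2: the part $C_1$.} We may assume $s_*>0$. Let $L_R=N(f_{2R}\one_{\Sigma^1})$. By (S2) and (\ref{maj}),
$$e^{av}L_R\lesssim N(f_{2R-v}\one_{\Sigma^1})\lesssim e^{\rho v}L_R,\qquad0\leq v\leq2R.$$
By (\ref{piece}) and $ma\geq\rho$, we get $\Lambda_R^m\gtrsim L_R^m\int_0^{2R-1}e^{(ma-\rho)v}dv\geq RL_R^m$. Therefore
$$\int_{v\leq M}C_1^m\,d\Pi\lesssim L_R^m\lesssim\Lambda_R^m/R.$$

\smallskip
\noindent\emph{Step 3: the part $C_2$.} Since $\Sigma^2$ is bounded, there is $r_0>0$ such that $f_r\geq1/2$ on $\Sigma^2$ for $r\leq r_0$. By (\ref{maj}) and (\ref{piece}), $\Lambda_R^m\gtrsim e^{-2\rho R}N(\one_{\Sigma^2})^m$. On the other hand, $N(f_r\one_{\Sigma^2})\leq\varphi_{s_*/2}(r)N(\one_{\Sigma^2})$. As $s_*<\rho$ and $m\geq2$, we have $\varphi_{s_*/2}(r)^m=o(e^{-\rho r})$. Therefore
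$$\int_{v\leq M}C_2^m\,d\Pi=o(\Lambda_R^m).$$

\smallskip
\noindent\emph{Step 4: the part $C_3$.} Let $\|\cdot\|_2$ be the norm of $L^2(w_{2T})$. For $k\geq1$, put $E_k=i[k,k+1)$ and $M_k=\|[\one_{E_k}]\|_2$. We claim that, uniformly in $r\geq1$ and $T$,
\begin{equation}\label{wiener}
\int_{r\leq|x|\leq r+1}\|C_3(x,\cdot)\|_2^2\,dx\lesssim\sum_{k\geq1}k^{-d}M_k^2\lesssim\int_{B_2}\|C_3(x,\cdot)\|_2^2\,dx.
\end{equation}

For the first inequality, fix an integrable $\chi\geq\one_{[0,1]}$ on $\R$ whose Fourier transform is supported in $[-1,1]$. Let $|b(\lambda)|\leq\lambda^{-d/2}$, and write $s=i\lambda$ on $\Sigma^3$. Expanding the square and using $\widehat w_{2T}\geq0$,
\begin{align*}
&\int_\R\chi(u-r)\Big\|\int_{\Sigma^3\times\R}b(\lambda)e^{\pm i\lambda u}e^{i\omega\,\cdot}\,d\mu\Big\|_2^2du\\
&\qquad\lesssim\iint_{\lambda,\lambda'\geq1,\ |\lambda-\lambda'|\leq1}(\lambda\lambda')^{-d/2}\,\widehat w_{2T}(\omega-\omega')\,d\mu\,d\mu\\
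&\qquad\leq\sum_{|k-l|\leq1}(kl)^{-d/2}\int[\one_{E_k}][\one_{E_l}]\,dw_{2T}\ \leq\ 3\sum_{k\geq1}k^{-d}M_k^2 .
\end{align*}
By (S3), $e^{\rho u}C_3(u,\cdot)$ is a series of such integrals, indexed by $j\geq0$ and the sign. Its coefficients are $e^{-2ju}$ times constants of polynomial growth in $j$, so they are summable uniformly in $u\geq1$. Minkowski's inequality and $\Delta(u)\lesssim e^{2\rho u}$ give the first inequality.

For the second, choose $h$ as in (S4) with $h\geq0$ on $\R$ and $h\geq1$ on $[0,1]$. Apply (S4) to $h_k(\lambda)=h(\lambda-k)+h(\lambda+k)$. This gives $\psi_k$ supported in $B_1$, with $\int|\psi_k|^2dx\lesssim k^d$ by (S3). We have $\int\psi_k(x)C_{E_k}(x,\cdot)\,dx=[h_k\one_{E_k}]$, where $h_k$ is read as a function of $s=i\lambda$. By (\ref{maj}) and the Cauchy--Schwarz inequality,
$$M_k^2\leq\|[h_k\one_{E_k}]\|_2^2\lesssim k^d\int_{B_1}\|C_{E_k}(x,\cdot)\|_2^2\,dx.$$
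For every $n$, the function $C_3^2-\sum_{k\leq n}C_{E_k}^2$ is a covariance. By (\ref{cov}), its integral against $g_1(x)\,dx\,w_{2T}(d\tau)$ is nonnegative. Since $\one_{B_1}\lesssim g_1\lesssim\one_{B_2}$, summing over $k$ proves the second inequality.

The density of $\pi_R$ is $\lesssim e^{-4\rho R}$ on $\{v\leq M\}$, and $\gtrsim e^{-2\rho R}$ on $B_2$. By (\ref{wiener}) and (\ref{piece}), for large $R$,
$$\int_{v\leq M}C_3^2\,d\Pi\lesssim e^{-2\rho R}\int C_3^2\,d\Pi\lesssim e^{-2\rho R}\Lambda_R^2.$$
Lemma \ref{ball} now gives the CLT. The last assertion follows from $a\geq\rho-s_0$.
\end{proof}

\begin{remark}
The condition $ma\geq\rho$ is sharp, by Theorem \ref{main}(ii). The parity condition cannot simply be dropped. Let $Z(x,t)=Z_1(x)\cos t+Z_2(x)\sin t$, with $Z_1,Z_2$ independent copies of a spatial RF. Then $A_R=0$ for every odd $\J$ when $T$ is a multiple of $\pi$.
\end{remark}

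\section{General windows and symmetric spaces of any rank}\label{swin}

For functions with a nonconstant even part, the Gaussian behavior for $ma>\rho$ does not depend on the shape of the window. The argument also works in higher rank. It uses Herz's bound \cite{Herz} for convolution operators, which doubles the integrability exponent of the Breuer--Major condition.

\begin{proposition}\label{win}
Let $G/K$ be a Riemannian symmetric space of noncompact type. Let $Z$ be a measurable $G$--invariant zero--mean Gaussian RF on it, with variance one and continuous covariance $C(x)=E[Z(o)Z(x)]$. Let $\J$ be square integrable, with $\J_q\neq0$ for some even $q\geq2$, and suppose that $C\in L^p(G/K)$ for some $p<2\ell$. If $\mathcal{K}_n$ are bounded unions of open unit balls with $|\mathcal{K}_n|\to\infty$, then the standardization of $\int_{\mathcal{K}_n}\J(Z(x))\,dx$ converges in distribution to $\mathcal{N}(0,1)$.
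\end{proposition}

\begin{proof}
We apply Lemma \ref{crit} with the volume measure on $\mathcal{K}_n$. Choose $r_0\in(0,1]$ with $C\geq1/2$ on $B_{r_0}$. For $x\in\mathcal{K}_n$, the set $B_{r_0}(x)\cap\mathcal{K}_n$ contains an open ball of radius $r_0/2$. Since $q$ is even, the $q$th chaos gives $v^2\gtrsim|\mathcal{K}_n|$.

Choose $\ell'\in(\ell-1,\ell)$ with $2\ell'>p$. Harish-Chandra's positive spherical function $\varphi_0$ belongs to $L^{2+\varepsilon}$ for all $\varepsilon>0$. By H\"older's inequality, $I=\int|C|^{\ell'}\varphi_0\,dx<\infty$. Convolution with $|C|^{\ell'}$ multiplies $\varphi_0$ by $I$, so Schur's test gives $\Theta_{\ell'}\leq I$. Hence $\iint_{\mathcal{K}_n^2}|C|^\ell\leq I|\mathcal{K}_n|\lesssim v^2$. For $1\leq j\leq\ell-1$ and $f_1,f_2\geq0$ of unit norm in $L^2(\mathcal{K}_n)$,
\begin{align*}
\iint|C|^jf_1\otimes f_2&\leq\Big(\iint|C|^{\ell'}f_1\otimes f_2\Big)^{j/\ell'}\Big(\iint f_1\otimes f_2\Big)^{1-j/\ell'}\\
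&\leq I^{j/\ell'}|\mathcal{K}_n|^{1-j/\ell'}.
\end{align*}
Therefore $\Theta_j\Theta_{\ell-j}\lesssim|\mathcal{K}_n|^{2-\ell/\ell'}=o(v^2)$.
\end{proof}

\begin{remark}
On $H^2(\mathbb{O})$, every covariance tending to zero is $O(e^{-6r})$, and so lies in $L^p$ for $p>11/3$. The integrability condition of Proposition \ref{win} is then automatic. On $H^n(\R)$, Example 2 and Theorem \ref{main}(ii) show that, for $m\geq2$, the exponent $2\ell=2m$ cannot be replaced by a larger number.
\end{remark}

\section{Final Comments}\label{final}

Theorem \ref{main} settles the limit problem for pointwise functionals of homogeneous and isotropic Gaussian RFs with continuous covariance, over balls of every noncompact nonflat two--point homogeneous space. The spatiotemporal results are not a full classification. They do not cover nonseparable covariances with $ma<\rho$ when $\log T$ is not $o(R)$, and they cover odd Hermite ranks only in the separable setting of Theorem \ref{nclt}. In higher rank, Proposition \ref{win} gives only a sufficient condition for the CLT, and we do not know which of these spaces admit non--Gaussian limits. Functionals of the derivatives of the field, such as the boundary volume and the Euler characteristic of excursion sets, are also left open.

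\end{document}
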